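# The matrix-vector complexity of the linear response eigenvalue problem, up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many products with $K$ and with $M$ are needed in the worst case for two tasks in the linear response eigenvalue problem: computing the smallest positive eigenvalue, and detecting an eigenvalue near an interior target. The matrices are positive semidefinite, with known bounds on their norms, smallest nonzero eigenvalues and nullities, and arithmetic is exact. One algorithm attains both counts. The lower bounds hold for all adaptive randomized algorithms, provided that the order is large enough and the target lies a constant factor inside the spectral range allowed for definite pairs. For definite matrices, the square roots of the two condition numbers add, whereas they can multiply in the weighted harmonic Golub-Kahan-Lanczos algorithm. Each null vector then costs one further linear solve, until the Lanczos count is reached.

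## 1. Introduction

The linear response eigenvalue problem (LREP) is

$$
\mathbf Hz=\begin{bmatrix}0&K\\ M&0\end{bmatrix}z=\lambda z, \tag{1.1}
$$

where $K,M\in\mathbb R^{n\times n}$ are symmetric positive semidefinite. Its eigenvalues are $\pm\lambda_j$, where the $\lambda_j^2\ge0$ are the eigenvalues of $KM$. The positive ones are excitation energies of a many-particle system [2]. Usually both matrices are definite, but null vectors also occur. In large problems, $K$ and $M$ are available only through products with vectors, and the two products may differ greatly in price.

The wanted eigenvalues lie near zero, in the middle of the spectrum of $\mathbf H$. Methods for computing them include locally optimal conjugate gradients [2], Lanczos methods [16] and the weighted Golub-Kahan-Lanczos process (WGKL) [18]. Zhong and Chen [17] introduced a harmonic variant (WHGKL) and asked which variant is better for interior eigenvalues. Behind this comparison lies a more basic question: what does the best possible method cost?

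Scale the problem so that $\|K\|,\|M\|\le1$. Let $\mathcal C(a,r;b,s)$ be the class of such pairs in which

- $K$ has nullity at most $r$, and its nonzero eigenvalues are at least $a$;
- $M$ has nullity at most $s$, and its nonzero eigenvalues are at least $b$.

If one of the matrices is definite, then all positive eigenvalues of $\mathbf H$ lie in $[\sqrt{ab},1]$. For a frequency $\omega$ and a tolerance $\varepsilon$, we consider two problems.

**(E)** Given that the smallest positive eigenvalue $\lambda_+$ exists and satisfies $\lambda_+\ge\omega$, compute it with relative error at most $\varepsilon$.

**(I)** Answer "yes" if $\min_j|\lambda_j-\omega|\le\varepsilon\omega$, and "no" if $\min_j|\lambda_j-\omega|>2\varepsilon\omega$.

Put $h=\sqrt\varepsilon$ for (E) and $h=\varepsilon$ for (I). We always assume

$$
0<a,b\le 2^{-8},\qquad 0<\omega\le 1/8,\qquad 0<\varepsilon\le 1/50. \tag{1.2}
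$$

The classical Chebyshev estimate for Krylov methods applied to $KM$ gives $1/(h\omega)$ steps, up to a logarithm. We call this the *Lanczos count*. Define

$$
N(a,r)=\frac1{h\sqrt{a+\omega^2}}+\min\Big\{\frac r{\sqrt a},\ \frac1{h\omega}\Big\}. \tag{1.3}
$$

Our main result is that $N(a,r)$ products with $K$ and $N(b,s)$ products with $M$ suffice simultaneously, up to logarithms (Theorem 3.5). Each count is necessary, up to a constant, if $\omega\ge2\sqrt{ab}$ and $n$ exceeds a constant multiple of that count (Theorem 4.3). Under these assumptions, and ignoring logarithms, we obtain the following picture.

1. For definite pairs, $(a^{-1/2}+b^{-1/2})/h$ products suffice at every target. The Lanczos count can be as large as $(ab)^{-1/2}/h$.
2. Each null vector of $K$ adds $a^{-1/2}$ products, the price of one linear solve, until the Lanczos count is reached. From then on, WHGKL is optimal for (E) with $M$ definite.
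3. For $\omega^2\ge\max\{a,b\}$, the Lanczos count is optimal already for definite pairs. For (I), it remains optimal even if exact shifted solves with $K$ and $M$ cost no more than products (Theorem 5.1).

Several earlier results are close to ours. For one matrix, lower bounds against adaptive randomized algorithms are known for extreme eigenvalues and eigenvectors [4, 15], and for spectral sums and linear systems [5, 6]. Square-root dependence on the condition number is known for extreme eigenvalues of definite pencils [1, 7]. Thus the total count for (E) with definite matrices is essentially known. In optimization, products of square roots arise from affine constraints [13, 14]. Kovalev and Borodich [9] obtained optimal separate oracle counts for saddle-point problems, which include the shifted systems of Section 3. The lower bounds in [9, 13, 14] are for methods obeying a linear span restriction, and they do not quantify the dependence on the nullity.

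To our knowledge, the nullity term in (1.3) and the matching bounds for interior eigenvalues of the LREP are new. Their proof rests on a bound for what adaptive products reveal about the eigenvalues of a random unitary matrix, and on an embedding of that matrix in an LREP with few null vectors.

Section 2 collects preliminaries. Section 3 presents the algorithm and its analysis, and Section 4 proves the lower bounds. Section 5 compares the results with the Lanczos methods.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A\succeq B$ if $A-B$ is positive semidefinite. The constants $c$ and $C$, and those in $O(\cdot)$ and $\asymp$, are positive and absolute. We set $L=\log(n/(ab\omega\varepsilon))$.

## 2. Preliminaries

An *algorithm* knows $n,a,b,r,s,\omega,\varepsilon$ and accesses $K$ and $M$ through products with adaptively chosen vectors. It may use randomness, and all other computation is exact and free. It *solves* a problem if it is correct with probability at least $2/3$ on every admissible pair. Its cost is its worst-case number of products.

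Starting from $x_1$, $k$ steps of WGKL produce

$$
MX_k=Y_kB_k,\qquad KY_k=X_{k+1}B_{k,k+1}^T .
$$

Here $X_{k+1}$ is $M$-orthonormal, $Y_k$ is $K$-orthonormal, and $B_{k,k+1}=[B_k,\beta_ke_k]$ is upper bidiagonal with diagonal entries $\alpha_j$. The harmonic Ritz values of WHGKL are the singular values of $B_{k,k+1}$ [17].

The process also makes sense when $M\succ0$ and $K$ is singular. Write $K=FF^T$ with $F$ of full column rank, and put $V_k=F^TY_k$. Then

$$
(F^TMF)V_k=V_kT_k+\alpha_{k+1}\beta_kv_{k+1}e_k^T,\qquad T_k=B_{k,k+1}B_{k,k+1}^T. \tag{2.1}
$$

This is the Lanczos relation for $F^TMF$ with starting vector $F^TMx_1$. The eigenvalues of $F^TMF$ are the nonzero eigenvalues of $KM$. The usual Chebyshev argument [10] therefore shows that WHGKL with a Gaussian $x_1$ solves (E) in $O(L/(h\omega))$ steps.

We use the standard fact that, for $0<x_0\le x_1$ and $0<\eta<1/2$, there is a polynomial $p$ with

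$$
1-\eta\le xp(x)\le1\ \text{ on }[x_0,x_1],\qquad \deg p=O\big(\sqrt{x_1/x_0}\,\log(1/\eta)\big). \tag{2.2}
$$

**Lemma 2.1.** *Let $A,B\succeq0$, let $f$ be a rational function without poles in $[0,\infty)$, and put $f_1(x)=(f(x)-f(0))/x$. Then*

$$
\|f(AB)\|\le|f(0)|+\|A\|\|B\|\max_{x\in\operatorname{spec}(AB)}|f_1(x)|.
$$

*In particular, $\|(AB+\sigma I)^{-1}\|\le(\sigma+\|A\|\|B\|)/\sigma^2$ for $\sigma>0$.*

*Proof.* We have $f(AB)=f(0)I+AB^{1/2}f_1(B^{1/2}AB^{1/2})B^{1/2}$. ∎

**Lemma 2.2** ([8, Thm. 4]). *Let $0\preceq\Sigma\preceq I$, and let $G$ have $r$ rows and independent Gaussian entries of mean $0$ and variance $1/r$. Then*

$$
\mathbb E\|\Sigma^{1/2}(G^TG-I)\Sigma^{1/2}\|\le C\big(\sqrt{\operatorname{tr}\Sigma/r}+\operatorname{tr}\Sigma/r\big).
$$

The next result is needed only when both $K$ and $M$ are singular.

**Lemma 2.3** (from [9, Cor. 1]). *Let $\mu_iI\preceq A_i\preceq I$ with $\mu_i>0$ for $i=1,2$, and let $Z$ be explicitly known. A linear system with matrix $\begin{bmatrix}A_1&-Z^T\\ Z&A_2\end{bmatrix}$ can be solved with relative error $\eta<1$ using $O\big(\mu_i^{-1/2}\log(2/(\eta\mu_1\mu_2))\big)$ products with $A_i$, for $i=1,2$ simultaneously.*

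Indeed, apply the cited corollary, with tolerance $1/24$, to the two quadratic terms and the skew-symmetric operator. It halves the error in the $\operatorname{diag}(\mu_1I,\mu_2I)$-norm with $O(\mu_i^{-1/2})$ products with $A_i$, and this step can be repeated.

## 3. A nested algorithm for the LREP

### 3.1. The principle of the algorithm

For $0<\sigma\le1$, let

$$
\phi(x)=\frac{4\sigma x}{(x+\sigma)^2},\qquad \Phi=\phi(KM),\qquad \phi_*=\max_j\phi(\lambda_j^2). \tag{3.1}
$$

We have $\phi(0)=0$ and $\phi(\lambda^2)=\operatorname{sech}^2\log(\lambda/\sqrt\sigma)$. Thus the eigenvalue nearest to $\sqrt\sigma$ on a logarithmic scale becomes dominant, and we can locate it by a Chebyshev iteration. The saving comes from applying $\Phi$ with separate polynomials in $K$ and in $M$.

**Algorithm 1.**

1. If $\omega^2\le a$ and $r/\sqrt a\le1/(h\omega)$, compute the projector $P_K$ of Lemma 3.2 and set $a'=a/2$. Otherwise set $P_K=I$ and $a'=0$. Define $P_M$ and $b'$ in the same way.
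2. Set $\sigma=\omega^2/4$ for (E) and $\sigma=\omega^2$ for (I). Draw a uniformly random unit vector $g$. Below, products with $\Phi$ are formed as in Lemma 3.3, and TEST is the procedure of Lemma 3.4.
3. For (I), answer "yes" exactly when $\mathrm{TEST}(\operatorname{sech}^2(1.8\varepsilon),\varepsilon^2)$ accepts.
4. For (E), set $[l,u]=[\log\sigma,\log\phi(\omega^2)]$. While $u-l>\varepsilon/2$, put $d=(u-l)/3$ and run $\mathrm{TEST}(e^{l+d},\min\{1,d\})$. If it accepts, increase $l$ by $d$; otherwise decrease $u$ by $d$. Finally, return the number $\lambda\ge\omega$ with $\phi(\lambda^2)=e^l$.

### 3.2. Convergence analysis

We begin with a factorization of alternating-direction type [12]. Its shifts are chosen so that the remainder is again a product of two semidefinite matrices. No commutativity is required.

**Lemma 3.1.** *Let $a'I\preceq K\preceq I$ and $b'I\preceq M\preceq I$ with $a',b'\ge0$. Let $0<\sigma\le1$ and $0<\eta<1/2$. Then $(KM+\sigma I)^{-1}v$ can be computed with error at most $\eta\|v\|$ using*

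$$
O\Big(\frac{\log^2(1/(\eta\sigma))}{\sqrt{a'+\sigma}}\Big)\ \text{products with }K\quad\text{and}\quad O\Big(\frac{\log^2(1/(\eta\sigma))}{\sqrt{b'+\sigma}}\Big)\ \text{products with }M.
$$

*Proof.* Define

$$
\widehat K=\sigma(K-a'I)(b'K+\sigma I)^{-1},\qquad \widehat M=(M-b'I)(a'M+\sigma I)^{-1}.
$$

Multiplying out verifies

$$
(a'b'+\sigma)(KM+\sigma I)=(b'K+\sigma I)(I+\widehat K\widehat M)(a'M+\sigma I). \tag{3.2}
$$

Both $\widehat K$ and $\widehat M$ are positive semidefinite, and

$$
1+\|\widehat K\|\|\widehat M\|\le1+\frac{\sigma(1-a')(1-b')}{(a'+\sigma)(b'+\sigma)}=\frac{(1+\sigma)(a'b'+\sigma)}{(a'+\sigma)(b'+\sigma)}=:\chi .
$$

The outer factors in (3.2) have spectra in known intervals whose endpoint ratios are

$$
\kappa_1=\frac{b'+\sigma}{a'b'+\sigma},\qquad \kappa_2=\frac{a'+\sigma}{a'b'+\sigma}.
$$

The key point is that

$$
\chi\kappa_1=\frac{1+\sigma}{a'+\sigma},\qquad \chi\kappa_2=\frac{1+\sigma}{b'+\sigma}. \tag{3.3}
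$$

Replace the inverses of the two outer factors everywhere by polynomials (2.2) with tolerance $\eta_1$. The resulting matrices $\widehat K'$ and $\widehat M'$ satisfy $(1-\eta_1)\widehat K\preceq\widehat K'\preceq\widehat K$, and likewise for $\widehat M'$. Put $A=\widehat K'\widehat M'$. By Lemma 2.1 and the resolvent identity,

$$
\|(I+A)^{-1}-(I+\widehat K\widehat M)^{-1}\|\le2\chi^3\eta_1 .
$$

Next replace $(I+A)^{-1}$ by $I-Ap(I+A)$, where $p$ satisfies (2.2) on $[1,\chi]$ with tolerance $\eta_1$. By Lemma 2.1, this adds an error of at most $\chi\eta_1$.

The inverses of the outer factors have norm at most $1/\sigma$, and $\chi\le2/\sigma$. The total error is therefore $O(\eta_1\sigma^{-5})$, and we take $\eta_1=c\eta\sigma^5$. The two product counts are $O(\sqrt{\chi\kappa_i}\log^2(1/\eta_1))$ for $i=1,2$. Now use (3.3). ∎

**Lemma 3.2.** *Let $(K,M)\in\mathcal C(a,r;b,s)$ and $0<\eta<1/2$. With $O(ra^{-1/2}\log(n/(a\eta)))$ products with $K$, one can compute an orthogonal projector $P_K$ such that, with probability at least $0.95$,*

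$$
P_KKP_K\succeq\tfrac a2P_K,\qquad \|K-P_KKP_K\|\le2\eta .
$$

*If $K$ is definite, then $P_K=I$.*

*Proof.* For $r=0$ take $P_K=I$. Otherwise we may assume $1\le r\le n$. Let $Z_0$ be an orthonormal basis of $\ker K$, with $r_0\le r$ columns, and let $\Omega$ be an $n\times r$ standard Gaussian matrix. By the standard bounds for extreme singular values of Gaussian matrices, $\|\Omega\|\|(Z_0^T\Omega)^\dagger\|\le Cn$ with probability at least $0.95$.

Take $p$ from (2.2) on $[a,1]$ with tolerance $\eta\sqrt a/(Cn)$, and form $Y=(I-Kp(K))\Omega$. For $z\in\ker K$,

$$
Y(Z_0^T\Omega)^\dagger Z_0^Tz=z+e,\qquad e\perp\ker K,\qquad \|e\|\le\eta\sqrt a\,\|z\| .
$$

Hence $K$ has $r_0$ Ritz values at most $a\eta^2$ on the range of $Y$. By interlacing, all its other Ritz values are at least $a$.

Let $Z$ consist of the orthonormal Ritz vectors with Ritz values below $a$. Then $\|(I-Z_0Z_0^T)Z\|\le\eta$. Since $Z$ and $Z_0$ have equally many columns, it follows that $\|ZZ^T-Z_0Z_0^T\|\le\eta$. Put $P_K=I-ZZ^T$. A unit vector $v$ in its range has $v^TKv\ge a(1-\eta^2)$, which gives the first claim. The second follows from $\|KZ\|\le\eta$. ∎

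**Lemma 3.3.** *Let $\log(1/\eta)=O(L)$, and suppose that Step 1 succeeds with a sufficiently small tolerance $e^{-O(L)}$. Then $\Phi v$ can be computed with error at most $\eta\|v\|$ using $O(L^2/\sqrt{a'+\sigma})$ products with $K$ and $O(L^2/\sqrt{b'+\sigma})$ products with $M$.*

*Proof.* We have $\Phi=4(S-S^2)$ with $S=\sigma(KM+\sigma I)^{-1}$ and $\|S\|\le2/\sigma$. It is therefore enough to solve $(KM+\sigma I)x=v$ to accuracy $e^{-O(L)}\|v\|$. By Lemma 2.1, replacing $K$ and $M$ by $P_KKP_K$ and $P_MMP_M$ changes the resolvent by $O(\sigma^{-4})$ times the tolerance of Step 1. We make this replacement.

Take the compact singular value decomposition $P_KP_M=W_1\Gamma W_2^T$, with $\Gamma$ invertible. Put $A_1=W_1^TKW_1$ and $A_2=W_2^TMW_2$. Then $a'I\preceq A_1\preceq I$ and $b'I\preceq A_2\preceq I$. Moreover,

$$
KM=KW_1\Gamma W_2^TM,\qquad W_2^TMKW_1=A_2\Gamma A_1 .
$$

Substitution shows that $x=(v-KW_1y)/\sigma$, where

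$$
(A_2\Gamma A_1+\sigma\Gamma^{-1})y=W_2^TMv. \tag{3.4}
$$

If one of the projectors is the identity, then $\Gamma=I$, and Lemma 3.1 solves (3.4) at the stated cost.

Otherwise $a'=a/2$ and $b'=b/2$ are both at least $\sigma/2$. With $Z=\sqrt\sigma\,\Gamma^{-1}$, equation (3.4) is equivalent to

$$
\begin{bmatrix}A_1&-Z\\ Z&A_2\end{bmatrix}\begin{bmatrix}y\\ w\end{bmatrix}=\begin{bmatrix}0\\ W_2^TMv/\sqrt\sigma\end{bmatrix}.
$$

The solution has norm at most $\|v\|/(\sqrt\sigma\min\{a',b'\})$, so Lemma 2.3 gives the required accuracy at the stated cost. ∎

**Lemma 3.4.** *Let $w$ be a unit left eigenvector of $KM$ for an eigenvalue attaining $\phi_*$, and suppose that $|w^Tg|\ge1/(10\sqrt n)$. For $\alpha\in[\sigma,1]$ and $\gamma\in[\varepsilon^2,1]$, there is a deterministic procedure $\mathrm{TEST}(\alpha,\gamma)$ that rejects if $\phi_*\le\alpha$ and accepts if $\phi_*\ge(1+\gamma)\alpha$. It uses $O(L/\sqrt\gamma)$ products with $\Phi$, each with tolerance $e^{-O(L)}$.*

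*Proof.* Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kinds. Let $k$ be the least positive integer with $\mathsf T_k(1+\gamma)>400\sqrt n\,k^3/\sigma^2$. Then $k=O(L/\sqrt\gamma)$. Put $\Lambda=10k^3/\sigma^2$ and $X=\Phi/\alpha$, and compute

$$
u_0=g,\qquad u_1=Xu_0+d_0,\qquad u_{j+1}=2(Xu_j+d_j)-u_{j-1}.
$$

Here the $d_j$ are the errors of the products, and we require $\|d_j\|\le\|u_j\|/(80\sqrt n\,k^2\Lambda)$. The procedure accepts if $\|u_j\|>2\Lambda$ for some $j\le k$. Until then, $\|d_j\|\le1/(40\sqrt n\,k^2)$. The solution of the recurrence is

$$
u_j=\mathsf T_j(X)g+\mathsf U_{j-1}(X)d_0+2\sum_{i=1}^{j-1}\mathsf U_{j-1-i}(X)d_i. \tag{3.5}
$$

Suppose that $\phi_*\le\alpha$. On $[-1,1]$, each polynomial in (3.5) is bounded by $k+1$, and its derivative is bounded by $k^2(k+1)$. Since $\phi(x)\le4x/\sigma$, Lemma 2.1 bounds the norm of each matrix polynomial by

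$$
(k+1)\big(1+4k^2/(\alpha\sigma)\big)\le\Lambda .
$$

Induction in (3.5) gives $\|u_j\|\le2\Lambda$ for all $j\le k$, so the procedure rejects.

Now suppose that $x=\phi_*/\alpha\ge1+\gamma$ and that the procedure rejects. For $j<k$ we have $0\le\mathsf U_j(x)\le k\mathsf T_k(x)$. Multiplying (3.5) by $w^T$ gives

$$
|w^Tu_k|\ge\mathsf T_k(x)\Big(\frac1{10\sqrt n}-\frac{2k^2}{40\sqrt n\,k^2}\Big)=\frac{\mathsf T_k(x)}{20\sqrt n}>2\Lambda ,
$$

a contradiction. ∎

**Theorem 3.5.** *Assume (1.2). Algorithm 1 solves (E) and (I) on $\mathcal C(a,r;b,s)$ with $O(L^4N(a,r))$ products with $K$ and $O(L^4N(b,s))$ products with $M$.*

*Proof.* The assumption on $g$ in Lemma 3.4 holds with probability at least $0.9$. Hence this assumption and the conclusions of Step 1 hold together with probability at least $0.8$. We work on this event.

For (I), a "yes" instance has $\phi_*\ge\operatorname{sech}^2(1.1\varepsilon)$, and a "no" instance has $\phi_*\le\operatorname{sech}^2(1.8\varepsilon)$. The ratio of these bounds exceeds $1+\varepsilon^2$. Step 3 is therefore correct, and it uses $O(L/h)$ products with $\Phi$.

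For (E), we have $d\log\phi/d\log x\le-3/5$ for $x\ge\omega^2$. Thus $\phi_*=\phi(\lambda_+^2)\ge\phi(1)\ge\sigma$. By Lemma 3.4, the interval $[l,u]$ always contains $\log\phi_*$. The output therefore satisfies $|\log(\lambda/\lambda_+)|\le\varepsilon/2$. There are $O(\log L)$ tests with $\gamma=1$, and the cost bounds for the others form a geometric series. Step 4 thus uses $O(L^2/h)$ products with $\Phi$.

If Step 1 calls Lemma 3.2 for $K$, then the total number of products with $K$ is

$$
O\Big(\frac{Lr}{\sqrt a}+\frac{L^4}{h\sqrt{a+\omega^2}}\Big),
$$

and $r/\sqrt a$ attains the minimum in (1.3). Otherwise the total is $O(L^4/(h\omega))$, and $1/(h\omega)\le\sqrt2\,N(a,r)$. The same argument applies to $M$. ∎

## 4. Lower bounds

### 4.1. Adaptive products with a random unitary matrix

Let $U$ be a Haar distributed $m\times m$ unitary matrix. For a subset $\mathcal I$ of the unit circle, let $|\mathcal I|$ be its normalized length, and let $\nu(\mathcal I)$ be the number of eigenvalues of $U$ in it. Then $\mathbb E\,\nu(\mathcal I)=m|\mathcal I|$.

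The following lemma says that $o(m)$ products reveal almost nothing about $\nu(\mathcal I)$, even for an arc as short as the eigenvalue spacing. Its proof adapts the product decomposition of the characteristic polynomial in [3] to adaptively chosen vectors. The conditional invariance used in it appears, for one-sided real products, in [6, Thm. 3.1].

**Lemma 4.1.** *Suppose that an algorithm makes $q<m$ adaptive products with $U$ or $U^*$ and may use random data independent of $U$. Let $Y$ be an event determined by these data and the products. Then, for every fixed arc $\mathcal I$,*

$$
\big|\mathbb E[\mathbf 1_Y\,\nu(\mathcal I)]-m|\mathcal I|\,\mathbb P(Y)\big|\le\sqrt{\frac q{m-q+1}} .
$$

*Proof.* By conditioning on the independent data, we may assume that the algorithm is deterministic. After $t$ products, $U$ is known on a subspace $\mathcal D_t$. Put $\mathcal R_t=U\mathcal D_t$ and $U_t=UP_{\mathcal D_t}$, where $P_{\mathcal D_t}$ is the orthogonal projector onto $\mathcal D_t$.

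We orthogonalize each query against the known subspace and replace redundant queries by new ones. Each product then reveals unit vectors $v\perp\mathcal D_t$ and $w=Uv\perp\mathcal R_t$, so that $U_{t+1}=U_t+wv^*$.

Given the history $\mathcal F_t$, the map $U-U_t$ is a Haar distributed isometry from $\mathcal D_t^\perp$ onto $\mathcal R_t^\perp$. This follows by induction. A Haar isometry, or its adjoint, sends a fixed unit vector to a uniform one, and given this image it is Haar between the orthogonal complements. In particular, one of $v,w$ is determined by $\mathcal F_t$, and the other is uniform on the unit sphere of a space of complex dimension $m-t$.

For $|z|<1$, let $\psi(z)=\log\det(I-zU)$ and $\psi_t(z)=\log\det(I-zU_t)$, with the branches vanishing at $z=0$. Multiplication of $U-U_q$ by $e^{i\varphi}$ preserves its conditional law. Averaging over $\varphi$ gives $\mathbb E[\operatorname{tr}U^k\mid\mathcal F_q]=\operatorname{tr}U_q^k$ for all $k\ge1$. Hence

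$$
\mathbb E[\psi(z)\mid\mathcal F_q]=\psi_q(z). \tag{4.1}
$$

By the determinant formula for a rank-one update,

$$
\psi_{t+1}(z)-\psi_t(z)=\log(1-\xi_t),\qquad \xi_t=z\,v^*(I-zU_t)^{-1}w .
$$

For any $y\perp\mathcal R_t$, the vector $x=(I-zU_t)^{-1}y$ satisfies $x=y+zU_tx$, and so

$$
\|x\|^2=\|y\|^2+|z|^2\|P_{\mathcal D_t}x\|^2 .
$$

It follows that $\|(I-P_{\mathcal D_t})x\|\le\|y\|$. Thus $(I-P_{\mathcal D_t})(I-zU_t)^{-1}$ is a contraction from $\mathcal R_t^\perp$ to $\mathcal D_t^\perp$, whatever the algorithm has done.

Consequently, given $\mathcal F_t$, the variable $\xi_t$ has the law of $\beta\zeta$, where $0\le\beta<1$ and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb C^{m-t}$. The law of $\zeta$ is invariant under rotation. Hence the increment has conditional mean zero, and its conditional second moment is

$$
\sum_{k\ge1}\frac{\beta^{2k}\,\mathbb E|\zeta|^{2k}}{k^2}\le\frac{\pi^2}{6(m-t)} .
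$$

Martingale increments are orthogonal, so (4.1) gives

$$
|\mathbb E[\mathbf 1_Y\psi(z)]|\le\big(\mathbb E|\psi_q(z)|^2\big)^{1/2}\le\frac\pi{\sqrt6}\sqrt{\frac q{m-q+1}}. \tag{4.2}
$$

Finally, $\arg(1-e^{i\theta})=(\theta-\pi)/2$ for $0<\theta<2\pi$. If $\mathcal I$ runs counterclockwise from $e^{i\theta_1}$ to $e^{i\theta_2}$, then almost surely

$$
\nu(\mathcal I)-m|\mathcal I|=\frac1\pi\lim_{\varrho\uparrow1}\operatorname{Im}\big[\psi(\varrho e^{-i\theta_2})-\psi(\varrho e^{-i\theta_1})\big].
$$

Since $|\operatorname{Im}\psi|\le m\pi/2$, dominated convergence and (4.2) complete the proof. ∎

**Lemma 4.2.** *Let $\mathcal I\subset\mathcal J$ be subsets of the circle, where $\mathcal I$ consists of at most two arcs, $|\mathcal J|\le1/10$, and $|\mathcal I|\ge c_0|\mathcal J|>0$. Put $m=\lfloor1/(10|\mathcal J|)\rfloor$. Let $G$ be random data independent of $U$ and known to an algorithm that makes at most $q$ products with $U$ or $U^*$. Suppose that, for all $(U,G)$ outside an event of probability at most $c_0/400$, the algorithm accepts*

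- *with probability at least $2/3$ if $\nu(\mathcal I)\ge1$, and*
- *with probability at most $1/3$ if $\nu(\mathcal J)=0$.*

*Then $q\ge c\,c_0^2/|\mathcal J|$.*

*Proof.* We have $1/20\le m|\mathcal J|\le1/10$, so $\delta=m|\mathcal I|$ lies in $[c_0/20,1/10]$. The eigenvalues of $U$ form a determinantal process with a Hermitian kernel [11], and therefore $\mathbb E[\nu(\mathcal I)(\nu(\mathcal I)-1)]\le\delta^2$. Bonferroni's inequality gives $\mathbb P(\nu(\mathcal I)\ge1)\ge\delta-\delta^2/2$.

Let $Y$ be the event of acceptance. Then

$$
\mathbb E[\mathbf 1_Y\nu(\mathcal I)]\ge\tfrac23\big(\delta-\delta^2/2-\delta/20\big)\ge0.6\,\delta,
\qquad
\mathbb P(Y)\le\tfrac13+\tfrac1{10}+\tfrac1{400}<0.44 .
$$

If $q\le m/2$, Lemma 4.1 applied to each arc gives $0.16\,\delta\le2\sqrt{2q/m}$, which proves the claim. If $q>m/2$, the claim is immediate. ∎

### 4.2. The lower bound for the LREP

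**Theorem 4.3.** *Assume (1.2), $\omega\ge2\sqrt{ab}$ and $n\ge C\,N(a,r)$. Every algorithm that solves (E) or (I) on $\mathcal C(a,r;b,s)$ needs at least $c\,N(a,r)$ products with $K$. This holds even if $M$ is positive definite, diagonal and given explicitly. The same statement holds with $(K,a,r)$ and $(M,b,s)$ interchanged.*

*Proof.* Since $KM$ and $MK$ have the same spectrum, it is enough to treat $K$. Call a pair

- *near* if $|\lambda_j^2-\omega^2|\le\varepsilon\omega^2$ for some $j$;
- *far* if $|\lambda_j^2-\omega^2|\ge8\varepsilon\omega^2$ for all $j$.

An algorithm for (I) distinguishes near pairs from far ones. An algorithm for (E) does so for pairs with $\lambda_+\ge\omega$, if its output is compared with $(1+2\varepsilon)\omega$. On inadmissible inputs, we stop the algorithm when its product budget is spent.

The pairs below have order $O(N(a,r))$. Adding identity blocks to $K$ and $M$ brings the order to $n$ and preserves all the required properties.

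*Step 1: a basic matrix.* Let $0<\tau\le1/8$. Set $\rho=1-2\tau$ for (E) and $\rho=1-\tau$ for (I). Let $R\in\mathbb R^{2m\times2m}$ represent $(I-\rho U)/2$ as a real-linear map. Then $\|R\|\le1$. Each eigenvalue $e^{i\theta}$ of $U$ gives a double eigenvalue

$$
f(\theta)=\frac{(1-\rho)^2}4+\rho\sin^2\frac\theta2
$$

of $R^TR$. For (E), we have $R^TR\succeq\tau^2I$. Define

$$
\mathcal I=\{e^{i\theta}:|f(\theta)-\tau^2|\le\varepsilon\tau^2\},\qquad
\mathcal J=\{e^{i\theta}:|f(\theta)-\tau^2|\le24\varepsilon\tau^2\}.
$$

The difference $f(\theta)-\tau^2$ equals $\rho\sin^2(\theta/2)$ for (E) and $\rho\sin^2(\theta/2)-3\tau^2/4$ for (I). Since $24\varepsilon<1/2$, each set consists of one or two arcs, and $|\mathcal I|\asymp|\mathcal J|\asymp h\tau$. On $\mathcal J$ we have $|\sin(\theta/2)|\le0.15$, so $|\mathcal J|<1/10$.

These sets satisfy the assumptions of Lemma 4.2 with an absolute $c_0$. We take $m\asymp1/(h\tau)$ as in that lemma.

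*Step 2: definite pairs.* Choose

$$
\tau=\max\{\omega,2\sqrt a\},\qquad K=R^TR,\qquad M=(\omega/\tau)^2I .
$$

Then $aI\preceq K\preceq I$ and $bI\preceq M\preceq I$, and $\lambda_+\ge\omega$ in case (E). The pair is near if $\nu(\mathcal I)\ge1$ and far if $\nu(\mathcal J)=0$. A product with $K$ can be simulated by one product with $U$ and one with $U^*$. Lemma 4.2 therefore gives the lower bound $c/(h\tau)$, which is the first term of (1.3) up to a constant.

*Step 3: singular pairs.* Let $C_1\ge1$ be an absolute constant, fixed below. If $\omega\ge2\sqrt a$ or $r\le C_1/h$, the second term of (1.3) is at most a constant times the first, and we are done. Otherwise choose

$$
\tau=\max\Big\{\omega,\frac{C_1\sqrt a}{hr}\Big\}\le2\sqrt a,\qquad r'=\Big\lceil\frac{C_1\sqrt a}{h\tau}\Big\rceil\le r .
$$

Let $G\in\mathbb R^{r'\times2m}$ be independent of $U$, with independent centered Gaussian entries of variance $1/r'$. Put $D=(I+G^TG)^{-1/2}$ and

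$$
F=\begin{bmatrix}R\\ 2\sqrt a\,G\end{bmatrix}D,\qquad K=FF^T,\qquad
M=\begin{bmatrix}\frac{\omega^2}{\tau^2}I_{2m}&0\\ 0&\frac{\omega^2}{4a}I_{r'}\end{bmatrix}. \tag{4.3}
$$

Since $R$ is invertible, $K$ has nullity $r'$. Also $F^TF\preceq I$ and $bI\preceq M\preceq I$. The nonzero eigenvalues of $KM$ are the eigenvalues of

$$
F^TMF=\omega^2I+\frac{\omega^2}{\tau^2}\,D(R^TR-\tau^2I)D. \tag{4.4}
$$

Thus at the target frequency, $G$ enters only through a congruence. In particular, $\lambda_+\ge\omega$ in case (E). Because $\|D\|\le1$, the pair is near whenever $\nu(\mathcal I)\ge1$.

It remains to check the spectral gap of $K$ and the far case. Using functional calculus, define

$$
\Sigma_1=4a(R^TR+4aI)^{-1},\qquad \Sigma_2=\min\big\{1,\ 24\varepsilon\tau^2\,|R^TR-\tau^2I|^{-1}\big\}.
$$

Since $\tau^2\le4a$, the eigenvalue of either matrix corresponding to $\theta$ is at most $\min\{1,8a/f(\theta)\}$. Moreover, $f(\theta)\ge\theta^2/(2\pi^2)$ for $|\theta|\le\pi$. The mean eigenvalue density of $U$ is uniform, so

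$$
\mathbb E\operatorname{tr}\Sigma_i\le Cm\sqrt a\le Cr'/C_1,\qquad i=1,2 .
$$

Apply Lemma 2.2 conditionally on $U$, followed by the inequalities of Jensen and Markov. For $C_1$ large enough,

$$
\|\Sigma_i^{1/2}(G^TG-I)\Sigma_i^{1/2}\|\le\tfrac12,\qquad i=1,2, \tag{4.5}
$$

holds outside an event of probability at most $c_0/400$. Assume (4.5).

For $i=1$, it gives

$$
R^TR+4aG^TG\succeq\tfrac12(R^TR+4aI)\succeq2aI .
$$

The left side also dominates $4aG^TG$. Averaging the two bounds shows that it dominates $a(I+G^TG)$. Hence $F^TF\succeq aI$, and the pair belongs to $\mathcal C(a,r;b,s)$.

If $\nu(\mathcal J)=0$, then $X=(R^TR-\tau^2I)^{-1}$ satisfies $|X|=\Sigma_2/(24\varepsilon\tau^2)$. By (4.5) for $i=2$,

$$
\|D^{-1}XD^{-1}\|\le\big\|D^{-1}|X|D^{-1}\big\|=\frac{\|\Sigma_2^{1/2}(I+G^TG)\Sigma_2^{1/2}\|}{24\varepsilon\tau^2}\le\frac{5/2}{24\varepsilon\tau^2}\le\frac1{8\varepsilon\tau^2}.
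$$

By (4.4), the pair is far.

The matrix $M$ is deterministic. Given $G$, a product with $K$ again needs one product with $U$ and one with $U^*$. Lemma 4.2 gives the lower bound

$$
\frac c{h\tau}=c\min\Big\{\frac1{h\omega},\ \frac r{C_1\sqrt a}\Big\}.
$$

Together with Step 2, this proves the theorem. ∎

**Corollary 4.4.** *Let $M$ be definite and $K\ne0$, let $a,b,\varepsilon$ satisfy (1.2), and write $\kappa_K=1/a$ and $\kappa_M=1/b$. Computing $\lambda_+$ with relative error $\varepsilon$ on $\mathcal C(a,r;b,0)$ takes, up to a factor $O(L^4)$,*

$$
\sqrt{\kappa_K}\,\Big(\varepsilon^{-1/2}+\min\big\{r,\sqrt{\kappa_M/\varepsilon}\big\}\Big)\ \text{products with }K
\quad\text{and}\quad
\sqrt{\kappa_M/\varepsilon}\ \text{products with }M,
$$

*provided that $n$ exceeds a constant multiple of both numbers.*

*Proof.* Every such pair has $\lambda_+\ge\sqrt{ab}$. Use Theorem 3.5 with $\omega=\sqrt{ab}$ and Theorem 4.3 with $\omega=2\sqrt{ab}$. ∎

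**Remark 4.5.** The cost of the null vectors comes from noncommutativity. If $K$ and $M\succ0$ commute, then $(KM)^\dagger=M^{-1}K^\dagger$. The two factors can then be inverted separately, whatever the nullity of $K$.

## 5. Comparison with the Lanczos methods

One might expect fast solvers for $K$ and $M$ to make interior eigenvalues cheap. To test this, let a *call* return $f(K)v$ or $f(M)v$, for any real function $f$ and any vector $v$ chosen by the algorithm. Products and exact shifted solves are special cases.

**Theorem 5.1.** *Assume (1.2) and $\omega\ge2\sqrt{ab}$, and put*

$$
t=\min\Big\{\frac{\omega^2}{ab},\ \frac1a,\ \frac1b,\ \frac1{\omega^2}\Big\}.
$$

*Problem (I) on the definite class $\mathcal C(a,0;b,0)$ can be solved with $O(L^2\sqrt t/\varepsilon)$ calls. If $n\ge C\sqrt t/\varepsilon$, then every algorithm needs at least $c\sqrt t/\varepsilon$ calls.*

*Proof.* For the upper bound, use exact solves in the proof of Lemma 3.1, with $a'=a$, $b'=b$ and $\sigma=\omega^2$. Then $\chi\le3t$, and a product with $\Phi$ takes $O(L\sqrt t)$ calls. Step 3 of Algorithm 1 needs $O(L/\varepsilon)$ such products.

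For the lower bound, note that $t\ge4$. By the definition of $t$, there are $k_0\in[a,1/t]$ and $m_0\in[b,1/t]$ with $k_0m_0t=\omega^2$. Consider the real representations of

$$
K=k_0\big(I+(t-1)\Pi_U\big),\qquad M=m_0\big(I+(t-1)\Pi_{-I}\big),\qquad
\Pi_U=\frac12\begin{bmatrix}I&U^*\\ U&I\end{bmatrix}.
$$

Since $\Pi_U$ is an orthogonal projector, the pair is admissible. Every $f(K)$ is a linear combination of $I$ and $\Pi_U$, so a call can be simulated by at most two products with $U$ or $U^*$.

An eigenvalue $e^{i\theta}$ of $U$ gives a $2\times2$ block of $KM$ with determinant $\omega^4$ and trace $\omega^2(2+\beta^2\sin^2(\theta/2))$, where $\beta=(t-1)/\sqrt t\ge3/2$. The corresponding positive eigenvalues of $\mathbf H$ are the solutions of

$$
\Big|\frac\lambda\omega-\frac\omega\lambda\Big|=\beta\,\Big|\sin\frac\theta2\Big| .
$$

Let $\mathcal I$ and $\mathcal J$ be the arcs on which the right side is at most $\varepsilon$ and $5\varepsilon$, respectively. The correct answer is "yes" if $\nu(\mathcal I)\ge1$ and "no" if $\nu(\mathcal J)=0$. Also $|\mathcal I|\asymp|\mathcal J|\asymp\varepsilon/\sqrt t$ and $|\mathcal J|<1/10$. Pad the pair with identity blocks and apply Lemma 4.2. ∎

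For $\omega^2\ge\max\{a,b\}$ we have $t=1/\omega^2$, so the lower bound is the Lanczos count.

Corollary 4.4 shows that WHGKL is optimal within a factor $O(L)$ in its number of products with $K$ once $r\ge\sqrt{\kappa_M/\varepsilon}$. If the nullity is unrestricted, and the competing methods must build their vectors from the same starting vector, then the worst-case optimality is exact.

**Theorem 5.2.** *Let $T$ be any $d\times d$ symmetric tridiagonal matrix with positive off-diagonal entries and spectrum in $(ab,1)$. There are a pair in $\mathcal C(a,d;b,0)$ and a vector $x_1$ with the following properties.*

1. *The nonzero eigenvalues of $KM$ are those of $T$. For $k<d$, the matrix $T_k$ in (2.1) is the leading $k\times k$ submatrix of $T$.*
2. *Let a method generate vectors from $x_1$ by linear combinations, arbitrary functions of $M$, and $k<d$ products $Kz_1,\dots,Kz_k$. Consider the Ritz values of the quotient $y^TKMKy/y^TKy$ on $\operatorname{span}\{z_1,\dots,z_k\}$ modulo $\ker K$. The $j$th smallest of them is at least the square of the $j$th smallest harmonic Ritz value of WHGKL after $k$ steps.*

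*Proof.* The tridiagonal matrices $J_1=(T-abI)/(1-ab)$ and $J_2=I-J_1$ are positive definite. Factor them as $J_i=R_i^TR_i$ with $R_i$ lower bidiagonal, and set

$$
F=\begin{bmatrix}R_1\\ \sqrt a\,R_2\end{bmatrix},\qquad K=FF^T,\qquad M=\begin{bmatrix}I&0\\0&bI\end{bmatrix},\qquad x_1=\begin{bmatrix}e_1\\0\end{bmatrix}.
$$

Then $F^TF=J_1+aJ_2$ has spectrum in $[a,1]$, and $F^TMF=J_1+abJ_2=T$. The vector $F^TMx_1$ is a nonzero multiple of $e_1$, so the first claim follows from (2.1).

Let $\mathcal E_j=\operatorname{span}\{e_1,\dots,e_j\}$ and $\mathcal V_j=\mathcal E_j\oplus\mathcal E_j$. Each $\mathcal V_j$ is invariant under $M$. Moreover, $F^T\mathcal V_j\subset\mathcal E_j$ and $F\mathcal E_j\subset\mathcal V_{j+1}$. By induction $z_j\in\mathcal V_j$, so $F^Tz_j\in\mathcal E_k$ for $j\le k$. The quotient in the second claim is the Rayleigh quotient of $T$ at $F^Ty$, and the min-max principle completes the proof. ∎

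**Remark 5.3.** WHGKL produces the same matrices $T_k$ from the definite pair $K=T^p$, $M=T^{1-p}$, where $p=\log a/\log(ab)$, if $x_1$ is proportional to $T^{p/2-1}e_1$. Take $T$ Toeplitz, with diagonal $(1+ab)/2$ and off-diagonal $(1-ab)/4$. Then

$$
\lambda_{\min}(T_k)=ab+(1-ab)\sin^2\frac\pi{2k+2}.
$$

For large $d$, WHGKL thus needs on the order of $\sqrt{\kappa_K\kappa_M/\varepsilon}$ steps from this starting vector. It can therefore incur, on a definite pair, a cost that is necessary only for singular pairs.

**Example 5.4.** Let $a=b=1/\kappa$, let $M$ be definite, and let $n$ be large enough. Table 5.1 evaluates the bounds in this case.

*Table 5.1. Products with $K$ (calls in the last row), up to logarithmic factors.*

| Method or setting | $2/\kappa\le\omega\le\kappa^{-1/2}$ | $\kappa^{-1/2}\le\omega\le1/8$ |
|---|---|---|
| Lanczos count | $1/(h\omega)$ | $1/(h\omega)$ |
| Optimal, $K$ definite | $\sqrt\kappa/h$ | $1/(h\omega)$ |
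| Optimal, nullity at most $r$ | $\min\{(r+1/h)\sqrt\kappa,\ 1/(h\omega)\}$ | $1/(h\omega)$ |
| Optimal for (I) with calls, $K$ definite | $\omega\kappa/\varepsilon$ | $1/(\varepsilon\omega)$ |

## 6. Conclusions

Under (1.2), for $\omega\ge2\sqrt{ab}$ and sufficiently large order, formula (1.3) gives the worst-case cost of both eigenvalue problems up to logarithmic factors. At a given frequency, the count for each matrix depends only on its own spectral gap and nullity. Lanczos-type methods are optimal at high frequencies and in the presence of many null vectors. For the low excitations of ill-conditioned definite pairs, treating the two matrices separately saves up to a square root.

The results count products in exact arithmetic. Algorithm 1 needs spectral bounds and stores the computed null vectors, and we have not tested it numerically. The exact logarithmic factors remain open. So does a matching lower bound for doubly singular pairs with $\omega$ far below $\sqrt{ab}$, where Theorem 3.5 still applies.
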